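# Robust Linear Regression under Finite Moments: Sharp Sample Complexity for Every Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi and Prasad showed that linear regression with an $\epsilon$-fraction of adversarial outliers can be solved to error $O(\epsilon^{1-1/k})$ when the data are certifiably $k$-hypercontractive and have certifiable negatively correlated moments. Their algorithm uses $n=(d\log d)^{O(k)}/\epsilon^{2-2/k}$ samples and time $n^{O(k)}$. Under weaker assumptions, and for every $k/2\le\ell\le d$, we reach the same error in time $\mathrm{poly}(n,d^\ell)$ from
$$n=\tilde O\big(d\,(d/\ell)^{k/2-1}/\epsilon\big)+O\big(d/\epsilon^{2-2/k}\big)$$
samples. For independent noise, we remove the factor $1/\epsilon$ and all moment assumptions on the noise. For arbitrary noise, we reach their rate $\epsilon^{1-2/k}$ with $\lceil k/4\rceil$ in place of $k/2$. All three sample bounds are tight for low-degree polynomial tests, up to logarithmic factors.

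The main tool is a polynomial that behaves like $t^k$ near the origin and like $t^2$ far from it. A sum-of-squares bound on the population $k$-th moment yields a sum-of-squares bound on the sample average of this polynomial. This holds even at sample sizes where the empirical $k$-th moment is polynomially large.

## 1 Introduction

Sum-of-squares algorithms solve outlier-robust regression for heavy-tailed covariates with unknown covariance. Their error depends on neither the dimension nor the condition number [KKM18, BP21, ZJS22]. The best rates in this line are due to Bakshi and Prasad [BP21].

The cost of these rates is much less well understood. The program of [BP21] asks for a corrected data set with hypercontractive $k$-th moments. Any $n$ points spanning $\mathbb R^d$ include one of leverage at least $d/n$, so this program is infeasible below order $d^{k/2}$ samples. The sample bound proved for it is larger still, while the statistical requirement is only linear in $d$. This leaves the following question.

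> *Given a time budget, how many samples are needed to attain these rates when only finitely many moments are bounded?*

We answer it, up to logarithmic factors, for each noise model considered in [BP21]. The upper bounds are unconditional. The lower bounds hold against low-degree polynomial tests.

### 1.1 Our Results

**Model 1.1 (Strong Contamination).** Let $(x,y)\sim\mathcal D$ on $\mathbb R^d\times\mathbb R$, with $\Sigma=\mathbb E xx^\top\succ0$ unknown. An adversary sees i.i.d. samples $(x_i^*,y_i^*)_{i\le n}$ and overwrites at most $\epsilon n$ of them. We observe the result $(x_i,y_i)_{i\le n}$.

Write $\|v\|_M^2=v^\top Mv$. Unless stated otherwise, $\Theta^*$ is the least-squares minimizer, $\xi=y-\langle\Theta^*,x\rangle$ and $\sigma^2=\mathbb E\xi^2$. The excess squared loss of $\Theta$ is then $\|\Theta-\Theta^*\|_\Sigma^2$.

**Definition 1.2 (Certifiable Moments).** For even $k$, a random vector $z$ is *$(\tau,k)$-certifiable* if $\tau^k\|v\|_\Sigma^k-\mathbb E\langle v,z\rangle^k$ is a sum of squares in $v$.

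Certifiable hypercontractivity makes $x$ $(\sqrt\lambda,k)$-certifiable. Certifiable *negatively correlated moments* make $x\xi$ $(O(\sqrt\lambda)\sigma,k)$-certifiable. The formal main theorem of [BP21, Section 5] assumes both, at every even order up to $k$.

Throughout, $k\ge4$ is even, $k/2\le\ell\le d$ is an integer, and
$$N_k:=2(2k)^{k/2}\;d\,(d/\ell)^{k/2-1}\,\log_2(2\ell)\ln(8d).$$

**Theorem 1.3 (Negatively Correlated Moments, Theorem 5.1 informal).** *There are absolute constants $c,C$ such that the following holds. Suppose $x$ is $(\sqrt\lambda,4)$-certifiable, $x\xi$ is $(\tau,k)$-certifiable and $\epsilon\le c/\lambda^2$. Given*
$$n\ge \frac{N_k}{\epsilon}+C\,\frac{d+\log(2/\delta)}{\epsilon^{2-2/k}}$$
*samples, an algorithm running in time $\mathrm{poly}(n,d^\ell)$ outputs $\hat\Theta$ such that, with probability $1-\delta$,*
$$\|\hat\Theta-\Theta^*\|_\Sigma\le C\tau\,\epsilon^{1-1/k}.$$

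**Remark 1.4.** Already at $\ell=k/2$, this improves the main theorem of [BP21] in four ways.

- The factor $\epsilon^{-2+2/k}$ multiplies $d$ rather than $d^{O(k)}$.
- The running time falls from $(d^k/\epsilon)^{O(k)}$ to $(d^k/\epsilon)^{O(1)}$.
- The confidence enters additively, at the sub-Gaussian rate.
- The covariates need only a fourth-moment certificate, and the noise needs no separate hypercontractivity assumption.

Larger $\ell$ goes below $d^{k/2}$ samples. For fixed $\epsilon$ and $0<a<k/2-1$, it suffices to have $\tilde O(d^{1+a})$ samples and time $\exp(\tilde O(d^{1-2a/(k-2)}))$.

Independent noise allows a further saving.

**Theorem 1.5 (Independent Noise, Theorem 6.1 informal).** *Let $x$ be centered and $(O(1),k)$-certifiable, and let $\xi$ be independent of $x$. Then error $O(\sigma\epsilon^{1-1/k})$ is attainable in time $\mathrm{poly}(n,d^\ell)$ from $\tilde O(N_k+d/\epsilon^{2-2/k})$ samples. Here $\sigma$ may be replaced by the median of $|\xi|$.*

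For arbitrary noise, the exponent of $d$ is roughly halved, even in polynomial time.

**Corollary 1.6 (Arbitrary Noise, Corollary 5.5 informal).** *Let $k\ge6$, let $x$ be $(O(1),k)$-certifiable, and let $\mathbb E\xi^k=O(\sigma^k)$. Then error $O(\sigma\epsilon^{1-2/k})$ is attainable in time $\mathrm{poly}(n,d^\ell)$ from $O(N_{2\lceil k/4\rceil}/\epsilon+d/\epsilon^{2-4/k})$ samples.*

In each bound the second term is necessary even without outliers, by the classical minimax rate $\sigma\sqrt{d/n}$. The first term is a computational cost.

**Theorem 1.7 (Lower Bounds, Theorem 7.1 informal).** *In each of the three models, polynomial tests of degree $\ell$ need the stated number of samples, up to logarithmic factors. This holds even for distinguishing $\Theta^*=0$ from a regressor whose length is any fixed multiple of the target error.*

| Noise | Error$/\sigma$ | Samples in [BP21] | Samples here, and lower bound |
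|---|---|---|---|
| Independent | $\epsilon^{1-1/k}$ | $d^{O(k)}/\epsilon^{2-2/k}$ | $d^{k/2}+d/\epsilon^{2-2/k}$ |
| Negatively correlated | $\epsilon^{1-1/k}$ | $d^{O(k)}/\epsilon^{2-2/k}$ | $d^{k/2}/\epsilon+d/\epsilon^{2-2/k}$ |
| Arbitrary, $k\ge6$ | $\epsilon^{1-2/k}$ | $d^{O(k)}/\epsilon^{2-4/k}$ | $d^{\lceil k/4\rceil}/\epsilon+d/\epsilon^{2-4/k}$ |

*Table 1: Polynomial-time sample complexity for fixed $k$, omitting logarithms. In time $\mathrm{poly}(n,d^\ell)$, the leading $d^a$ in the last column becomes $d(d/\ell)^{a-1}$.*

Negatively correlated moments were introduced in [BP21] as a substitute for independence. The first two rows show that the substitute costs a factor $1/\epsilon$ in the computational term.

**Applications.** Sub-Gaussian and log-concave covariates are certifiable at all orders [DHPT24, Sto26]. Theorem 1.5 therefore covers them with any independent noise.

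**Limitations.** We keep the certifiability assumption. Low-degree lower bounds are evidence of hardness and do not rule out all algorithms; see [JV26] for a problem where they mispredict. We also do not determine the best error below the stated sample sizes.

### 1.2 Related Work

**Robust Regression.** Algorithms with nearly linear sample size are known when the covariance is known or well conditioned [PJL20, JLST21, ABCS26]. For Gaussian covariates with arbitrary covariance, $\tilde O(d^2/\epsilon^2)$ samples suffice [DKS19, ABMT25]. Without certificates, the bounds of Hopkins and Tiegel [HT26] lose powers of $d$.

**Certificates from Few Samples.** The closest techniques concern Gaussian matrices. Guruswami, Hsieh and Raghavendra [GHR24] trade subexponential time against dimension when certifying that a random subspace is well spread. Diakonikolas, Hopkins, Pensia and Tiegel [DHPT25] certify sparse singular values in polynomial time, and transfer the result to sub-Gaussian data. Those arguments rely on Gaussian structure or Gaussian comparison, whereas ours uses a single moment certificate. Curves of the shape $d(d/\ell)^{k/2-1}$ are familiar from random CSPs and tensor PCA [RRS17, BGL17]. Our use of tensor powers is inspired by that literature, including [Has20].

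**Borrowed Tools.** Optimizing weights, with sum-of-squares applied only to the test direction, appears in [ZJS22]. We also use iterated preconditioning [CDGW19], robust gradient descent [PSBR20], and clipped empirical processes as in [DKP20]. Section 6 follows [PJL20] in differencing pairs and filtering covariates before a convex fit. The lower bounds use moment matching in a hidden direction [DKS17, DKS19] and a standard low-degree calculation [KWB19, DH22].

## 2 Technical Overview

**Truncating the Moment.** In the direction of one sample, that sample alone contributes $d^{k/2}/n$ to the empirical $k$-th moment. Such spikes are harmless for estimation, so we want a statistic that discounts them. For $\|z\|\le L$ and a unit vector $v$, toss $m$ coins of bias $\langle v,z\rangle^2/L^2$. The probability of at least $k/2$ heads is a polynomial in $v$ of degree $2m$. It is roughly proportional to $\langle v,z\rangle^k$ until $|\langle v,z\rangle|\approx L/\sqrt m$, and then it saturates.

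**Concentration in Operator Form.** This probability is the quadratic form, at $v^{\otimes m}$, of a matrix between $0$ and $I$. By matrix Chernoff, the sum of these matrices over the sample is at most twice its expectation plus $O(m\log d)I$. The expectation may have large spectral norm, but the population certificate controls its polynomial. Summing over dyadic $m\le\ell$ gives a statistic with quadratic tails.

**From Certificates to Regression.** At an iterate $\Theta^*+\Delta$, the gradient contains the term $x\langle\Delta,x\rangle$, which may have no $k$-th moment. We therefore certify only *soft-thresholded* residuals. For most clean samples this replaces $x\xi$ by a shorter multiple of itself, which can only decrease our matrices. One good event then serves every iterate and every preconditioner.

**The Factor $1/\epsilon$.** Dependent noise can place all the signal in an $O(\epsilon)$-fraction of samples with large labels. This makes the factor $1/\epsilon$ necessary. Under independent noise we can bound the influence of each sample without introducing bias, and the factor disappears.

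## 3 Preliminaries

The letters $c,C$ denote positive constants, which are absolute in Sections 3–5. For $w\in[0,1]^n$, let $|w|=\sum_iw_i$.

We write $\{g=0\}\vdash_{2\ell}f\ge0$ if $f=p_0+qg$, and $\{g\ge0\}\vdash_{2\ell}f\ge0$ if $f=p_0+p_1g$. Here $p_0,p_1$ are sums of squares, $q$ is any polynomial, and each summand has degree at most $2\ell$. We need only the following consequence of Definition 1.2, and from now on "$(\tau,k)$-certifiable" refers to it:
$$\{\|v\|_\Sigma^2\le1\}\ \vdash_{2\ell}\ \mathbb E\langle v,z\rangle^k\le\tau^k.\tag{1}$$
Nonnegative univariate polynomials are sums of squares. Since $t^4\le\frac4kt^k+1-\frac4k$, a $(\tau,k)$-certifiable vector is also $(\tau,4)$-certifiable.

As is customary, we ignore rounding errors in solving semidefinite programs. We assume a known integer $B\ge1$ such that $\|\Theta^*\|\le2^B$, and $\tau$ and the eigenvalues of $\Sigma$ lie in $[2^{-B},2^B]$. Running times are polynomial in $B$. Sample sizes and errors do not depend on it.

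**Fact 3.1 (Matrix Chernoff [Tro12]).** *If $X_1,\dots,X_n$ are i.i.d. $D\times D$ matrices with $0\preceq X_i\preceq I$, then $\sum_iX_i\preceq2n\,\mathbb EX_1+tI$ with probability at least $1-De^{-t}$.*

Indeed, $\log\mathbb Ee^{X_1}\preceq2\mathbb EX_1$. Iterating Tropp's inequality $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ gives $\mathbb E\operatorname{tr}\exp(\sum_iX_i-2n\mathbb EX_1)\le D$. Now apply Markov's inequality.

**Fact 3.2 (Control by Two Points [Tal95, Section 3.1]).** *Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates, and let $E$ be a measurable set. With probability at least $1-2^{-t}\Pr[Z\in E]^{-2}$, there are $a,a'\in E$ such that $Z_i\in\{a_i,a_i'\}$ for all but at most $t$ indices.*

**Fact 3.3 (Bousquet's Inequality [Bou02] with Symmetrization and Contraction).** *Let $z_i$ be i.i.d. copies of $z\in\mathbb R^d$, with $\mathbb Ezz^\top\preceq\nu^2I$. Let $f$ be $\Lambda$-Lipschitz, with $f(0)=0$, $|f|\le b$, and $\mathbb Ef(\langle v,z\rangle)^2\le V^2$ for all unit $v$. With probability $1-\delta$, for all unit $v$,*
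$$\Big|\frac1n\sum_if(\langle v,z_i\rangle)-\mathbb Ef(\langle v,z\rangle)\Big|\le C\Big(\Lambda\nu\sqrt{\tfrac dn}+V\sqrt{\tfrac{\log(2/\delta)}n}+\tfrac{b\log(2/\delta)}n\Big).$$

**Fact 3.4 (Relative VC Inequality; see [BBL05, Section 5]).** *Consider a class of sets of VC dimension $O(d)$, and let $P_n$ be the empirical measure of $n\ge d$ samples from $P$. Put $\kappa=(d\log(en/d)+\log(2/\delta))/n$. With probability $1-\delta$, every set $A$ in the class satisfies $|P_n(A)-P(A)|\le C(\sqrt{\kappa P(A)}+\kappa)$.*

## 4 Certifying Truncated Moments from Few Samples

Put $s=k/2$. Fix $\eta\in(0,1)$ and a radius $L\ge2\sqrt\ell\,\eta^{-1/k}$. Let $\mathcal M$ consist of $\ell$ and those of $s,2s,4s,\dots$ that are smaller than $\ell$. Then $|\mathcal M|\le\log_2(2\ell)$ and $\sum_{m\in\mathcal M}(m/\ell)^{s-1}\le3$. Define
$$b_m(p)=\sum_{i=s}^m\binom mi p^i(1-p)^{m-i},\qquad Q(t)=L^k\sum_{m\in\mathcal M}\Big(\frac m\ell\Big)^{s-1}\binom ms^{-1}b_m(t^2/L^2).$$
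For vectors $z_1,\dots,z_n$ and $M\succ0$, consider the following constraints on $w\in[0,1]^n$:
$$\mathcal A_{k,L}\big((z_i);M\big):\quad\left\{\begin{aligned}&w_i=0\ \text{ whenever }\|z_i\|_{M^{-1}}>L,\\&\{\|v\|_M^2=1\}\vdash_{2\ell}\ \tfrac1n\textstyle\sum_iw_iQ(\langle v,z_i\rangle)\le14.\end{aligned}\right.$$
The polynomial is linear in $w$, so this is a semidefinite program of size $\mathrm{poly}(n,d^\ell)$.

**Lemma 4.1 (Feasible Weights Have Light Tails).** *Let $w$ satisfy $\mathcal A_{k,L}((z_i);M)$. Let $\|v\|_M=1$, $t_i=\langle v,z_i\rangle$ and $T=2\eta^{-1/k}$. Then*
$$\frac1n\sum_{i:|t_i|>T}w_it_i^2\le20\,\eta^{1-2/k}.\tag{2}$$
*Consequently, for $a\ge1$ and any set $E$ of at most $a\eta n$ indices,*
$$\frac1n\sum_{i\in E}w_it_i^2\le24a\,\eta^{1-2/k},\qquad\frac1n\sum_{i\in E}w_i|t_i|\le5a\,\eta^{1-1/k}.\tag{3}$$

*Proof.* On $[0,1]$, the function $b_m(p)=\Pr[\mathrm{Bin}(m,p)\ge s]$ is nonnegative and nondecreasing. For $p\le1/m$, its first term shows that $b_m(p)\ge\binom msp^s/e$.

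Let $|t|\le L$ and $p=t^2/L^2$. If $p\le1/\ell$, the term $m=\ell$ gives $Q(t)\ge t^k/e$. Otherwise, take the least $m\in\mathcal M$ with $m\ge1/p$. Either $m=s$ or $m<2/p$, so $m\le s/p$. Hence
$$Q(t)\ge L^k(m/\ell)^{s-1}m^{-s}/e\ \ge\ (L/\sqrt\ell)^{k-2}\,t^2/(es).$$
Since $L/\sqrt\ell\ge T$, both cases give $Q(t)\ge T^{k-2}t^2/(es)$ when $T\le|t|\le L$.

Whenever $w_i>0$ we have $|t_i|\le L$, and so $Q(t_i)\ge0$. The left side of (2) is therefore at most
$$14es\,T^{2-k}=14es\,4^{1-s}\eta^{1-2/k}\le20\,\eta^{1-2/k}.$$
Adding $a\eta T^2$ gives the first bound in (3). Cauchy–Schwarz gives the second. ∎

The next lemma is the core of the paper. Its uniformity in $M$ and in the scalars $c_i$ lets us reuse the sample.

**Lemma 4.2 (Feasibility).** *Let $z_1,\dots,z_n$ be i.i.d. copies of a $(1,k)$-certifiable vector $z$ with $\Pr[\|z\|_{\Sigma^{-1}}>L]\le\eta/16$. Suppose $\eta n\ge2\log_2(3/\delta)$ and*
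$$n\ge2s^sL^k\ell^{1-s}\log_2(2\ell)\ln(8d).\tag{4}$$
*With probability $1-\delta$, there is a set $G$ of at least $(1-\eta)n$ indices with the following property. For all $M\succeq\Sigma$ and all $c_1,\dots,c_n\in[-1,1]$, every $w\in[0,1]^n$ supported on $G$ satisfies $\mathcal A_{k,L}((c_iz_i);M)$.*

*Proof.* Change coordinates so that $\Sigma=I$.

**The matrices.** Pad $z$ with zeros to a vector in $\mathbb R^{2d}$, and put $P_z=zz^\top/L^2$. On $(\mathbb R^{2d})^{\otimes m}$, define
$$X_m(z)=\mathbf 1_{\|z\|\le L}\sum_{J\subseteq[m],\,|J|\ge s}P_z^{\otimes J}\otimes(I-P_z)^{\otimes J^c},\qquad Y_m(z)=\sum_{J\subseteq[m],\,|J|=s}P_z^{\otimes J}\otimes I^{\otimes J^c}.$$
Suppose $\|z\|\le L$, and take an orthonormal basis whose first vector is parallel to $z$. Both matrices are diagonal in the product basis. On a basis tensor with $i$ factors equal to the first vector, their eigenvalues are $\Pr[Z\ge s]$ and $\mathbb E\binom Zs$, where $Z\sim\mathrm{Bin}(i,\|z\|^2/L^2)$. It follows that
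$$0\preceq X_m(cz)\preceq X_m(z)\preceq I\qquad(\|z\|\le L,\ |c|\le1).\tag{5}$$
It also follows that $X_m(z)\preceq Y_m(z)$, and this is trivially true when $\|z\|>L$.

**The good set.** Let $E$ be the set of $n$-tuples $(a_i)$ with at most $\eta n/4$ entries of norm above $L$ that also satisfy
$$\sum_iX_m(a_i)\preceq2n\,\mathbb EY_m(z)+m\ln(8d)I\qquad\text{for all }m\in\mathcal M.$$
By Markov's inequality and Fact 3.1, the sample lies in $E$ with probability at least $1-\frac14-\sum_{m\ge2}4^{-m}=\frac23$.

Apply Fact 3.2 with $t=\eta n/2$ to obtain $a,a'\in E$ with probability $1-\delta$. Set
$$G=\{i:\ z_i\in\{a_i,a_i'\},\ \|z_i\|\le L\}.$$
Then $|G|\ge(1-\eta)n$. By (5), for all admissible $w$ and $(c_i)$,
$$\frac1n\sum_iw_iX_m(c_iz_i)\preceq4\,\mathbb EY_m(z)+\frac{2m\ln(8d)}nI.\tag{6}$$

**The certificate.** Fix $M\succeq I$. The norm constraint holds because $\|c_iz_i\|_{M^{-1}}\le\|z_i\|\le L$ on $G$.

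Let $u=(v,(M-I)^{1/2}v)\in\mathbb R^{2d}$, so that $\|u\|^2=\|v\|_M^2$ and $\langle u,z\rangle=\langle v,z\rangle$. The quadratic form of a positive semidefinite matrix at $u^{\otimes m}$ is a sum of squares in $v$. Modulo $\|v\|_M^2=1$, the form of $X_m(z)$ equals $b_m(\langle v,z\rangle^2/L^2)$ when $\|z\|\le L$. Likewise, the form of $Y_m(z)$ equals $\binom ms\langle v,z\rangle^k/L^k$.

Multiply (6) by $L^k(m/\ell)^{s-1}/\binom ms$, use $\binom ms\ge(m/s)^s$, and sum over $m\in\mathcal M$. This gives
$$\{\|v\|_M^2=1\}\vdash_{2\ell}\ \frac1n\sum_iw_iQ(\langle v,c_iz_i\rangle)\le12\,\mathbb E\langle v,z\rangle^k+\frac{2|\mathcal M|s^sL^k\ell^{1-s}\ln(8d)}n.$$
Modulo the same constraint, $1-\|v\|^2=v^\top(M-I)v$ is a sum of squares. So (1) bounds the first term by $12$ within degree $2\ell$. By (4), the second term is at most $1$. ∎

Our default radius is $L_k:=2\sqrt d\,\eta^{-1/k}$. For a $(1,k)$-certifiable $z$, Minkowski's inequality gives $\mathbb E\|z\|_{\Sigma^{-1}}^k\le d^{k/2}$. The tail hypothesis of Lemma 4.2 therefore holds at this radius, and (4) becomes $\eta n\ge N_k$.

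**Lemma 4.3 (Averages over the Good Set).** *Let $z$ be $(1,k)$-certifiable with $\mathbb Ezz^\top\preceq\nu^2\Sigma$. Let $L=L_k$ and $\eta n\ge N_k+C\log(2/\delta)$. With probability $1-\delta$, the set $G$ of Lemma 4.2 exists and has the following further property. For every $w\in[0,1]^n$ supported on $G$ with $|w|\ge(1-13\eta)n$, and every $\|v\|_\Sigma=1$,*
$$\Big|\frac1n\sum_iw_i\langle v,z_i\rangle-\mathbb E\langle v,z\rangle\Big|\le C\Big(\eta^{1-1/k}+\nu\sqrt{\tfrac{d+\log(2/\delta)}n}\Big).\tag{7}$$
*If $k=4$, then also*
$$\Big|\frac1n\sum_iw_i\langle v,z_i\rangle^2-\mathbb E\langle v,z\rangle^2\Big|\le C(\sqrt\eta+\nu\eta^{1/4}).\tag{8}$$

*Proof.* Note that $d/n\le\eta$ and $\log(2/\delta)/n\le\eta$. Let $T=2\eta^{-1/k}$.

For (7), let $f$ clip its argument to $[-T,T]$. By (2) with $M=\Sigma$, clipping changes the weighted average by at most $20\eta^{1-2/k}/T$. Raising all weights to $1$ then changes it by at most $13\eta T$. Clipping changes the expectation by at most $T^{1-k}$. Each of these is $O(\eta^{1-1/k})$. Fact 3.3 with $(\Lambda,V,b)=(1,\nu,T)$ bounds the remaining difference.

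For (8), take $f(t)=\min(t^2,T^2)$. The three changes are at most $20\sqrt\eta$, $13\eta T^2$ and $T^{-2}$, each of which is $O(\sqrt\eta)$. Apply Fact 3.3 with $(\Lambda,V,b)=(2T,1,T^2)$. ∎

## 5 Robust Regression with Negatively Correlated Moments

We state the theorem for an arbitrary target vector, since this is useful for arbitrary noise. Theorem 1.3 is the case $\eta=\epsilon$, where $\beta=0$ by the normal equations.

**Theorem 5.1 (Theorem 1.3 restated).** *Let $\Theta^*\in\mathbb R^d$ and $\xi=y-\langle\Theta^*,x\rangle$. Suppose $x$ is $(\sqrt\lambda,4)$-certifiable and $x\xi$ is $(\tau,k)$-certifiable. Put*
$$\beta=\|\mathbb Ex\xi\|_{\Sigma^{-1}},\qquad\nu^2=\max_{\|v\|_\Sigma=1}\mathbb E\langle v,x\rangle^2\xi^2\le\tau^2.$$
*Let $\epsilon\le\eta\le c/\lambda^2$ and $\eta n\ge N_k+C\log(2/\delta)$. With probability $1-\delta$, Algorithm 5.2 runs in time $\mathrm{poly}(n,d^\ell,B)$ and its output satisfies*
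$$\|\hat\Theta-\Theta^*\|_\Sigma\le C\mathcal E,\qquad\text{where}\quad\mathcal E:=\tau\eta^{1-1/k}+\nu\sqrt{\frac{d+\log(2/\delta)}n}+\beta.$$

Write $\mathrm{soft}_b(r)=\mathrm{sign}(r)\max(|r|-b,0)$. The algorithm does not need to know $\tau$, $\nu$ or $\Sigma$.

> **Algorithm 5.2.**
>
> **Input:** the corrupted sample and $k,\ell,\lambda,\eta,B$.
>
> **Operation:**
>
> 1. Set $M=2^BI$. Repeat $B$ times: find $w^0$ with $|w^0|\ge(1-2\eta)n$ satisfying $\mathcal A_{4,L_4}((x_i/\sqrt\lambda);M)$, and set $M\leftarrow\frac2n\sum_iw_i^0x_ix_i^\top$.
> 2. Keep the last $w^0$ and $M$, and set $\Theta=0$. Repeat $C(B+\log n)$ times:
>    - Let $r_i=y_i-\langle\Theta,x_i\rangle$.
>    - For $a=2^{-B},2^{-B+1},\dots$, put $b=a\eta^{1/2-1/k}$. Look for $w\le w^0$ with $|w|\ge(1-10\eta)n$ satisfying $\mathcal A_{k,L_k}((x_i\,\mathrm{soft}_b(r_i)/a);M)$. Stop at the first feasible $a$.
>    - Set $\Theta\leftarrow\Theta+M^{-1}\frac1n\sum_iw_ix_ir_i$.
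>
> **Output:** $\hat\Theta=\Theta$.

### 5.1 Analysis

Apply Lemma 4.3 to the clean vectors $x_i^*/\sqrt\lambda$ at order $4$, obtaining a set $G_1$. Apply it to $x_i^*\xi_i^*/\tau$ at order $k$, obtaining $G_2$. We condition on both events, and the rest of the argument is deterministic.

Let $U$ be the set of uncorrupted indices, and put $G=G_1\cap G_2\cap U$. Then $|G^c|\le3\eta n$. Multiplying (8) by $\lambda$ gives the error $C(\lambda\sqrt\eta+\sqrt\lambda\eta^{1/4})$, which is at most $1/2$ when $c$ is small. Thus, for every $w$ supported on $G_1\cap U$ with $|w|\ge(1-13\eta)n$,
$$\tfrac12\Sigma\preceq\frac1n\sum_iw_ix_ix_i^\top\preceq\tfrac32\Sigma.\tag{9}$$

**Lemma 5.3 (Preconditioning).** *Every program in Step 1 is feasible, and at the end $\Sigma\preceq M\preceq5\Sigma$. This uses only the event defining $G_1$.*

*Proof.* Suppose $M\succeq\Sigma$, as holds initially. By Lemma 4.2, the indicator of $G_1\cap U$ is feasible.

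Let $w^0$ be any feasible point. Its restriction to $G_1\cap U$ satisfies (9). By (3), the remaining indices, at most $2\eta n$ of them, contribute at most $48\lambda\sqrt\eta\,M\preceq M/8$. So the next matrix $M'$ satisfies
$$\Sigma\preceq M'\preceq3\Sigma+M/4.$$
Initially $M\preceq4^B\Sigma$, so after $B$ rounds $M\preceq5\Sigma$. ∎

**Lemma 5.4 (Contraction).** *Let $\Delta$ and $\Delta'$ be the values of $\Theta-\Theta^*$ before and after a round of Step 2. Then $\|\Delta'\|_M\le0.95\|\Delta\|_M+C\mathcal E$.*

*Proof.* We first bound the scale $a$ at which the search stops. Let
$$H=\{i\in G:\ |\langle\Delta,x_i\rangle|>2\sqrt\lambda\,\eta^{-1/4}\|\Delta\|_\Sigma\}.$$
Inequality (2), applied to $G_1$ at order $4$ with matrix $\Sigma$, gives $|H|\le5\eta n$.

Suppose $a\ge\max(\tau,\,2\sqrt\lambda\,\eta^{1/k-3/4}\|\Delta\|_\Sigma)$. For $i\in G\setminus H$ we then have $|r_i-\xi_i^*|\le b$, and so $|\mathrm{soft}_b(r_i)|\le|\xi_i^*|$. Hence
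$$x_i\,\mathrm{soft}_b(r_i)/a=c_i\,x_i^*\xi_i^*/\tau\qquad\text{for some }|c_i|\le1.$$
The restriction of $w^0$ to $G\setminus H$ has mass at least $(1-10\eta)n$, so it is feasible by Lemma 4.2. The selected scale therefore satisfies
$$a\eta^{1-1/k}\le2\tau\eta^{1-1/k}+4\sqrt\lambda\,\eta^{1/4}\|\Delta\|_\Sigma.\tag{10}$$

Now let $w$ be the selected weights. Write $\frac1n\sum_iw_ix_ir_i=-S\Delta+e_1+e_2$, where
$$S=\frac1n\sum_{i\in G}w_ix_ix_i^\top,\qquad e_1=\frac1n\sum_{i\in G}w_ix_i\xi_i^*,\qquad e_2=\frac1n\sum_{i\notin G}w_ix_ir_i.$$
The mass of $w$ on $G$ is at least $(1-13\eta)n$. By (9), Lemma 5.3 and $w\le w^0$, we have $M/10\preceq S\preceq M/2$. By (7), $\|e_1\|_{M^{-1}}\le\|e_1\|_{\Sigma^{-1}}\le C\mathcal E$.

To bound $e_2$, take $\|v\|_M=1$ and use $|r_i|\le|\mathrm{soft}_b(r_i)|+b$. Apply (3) to the first part. For the second, apply Cauchy–Schwarz and $\frac1n\sum_iw_i^0\langle v,x_i\rangle^2=\frac12$. This gives
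$$|\langle v,e_2\rangle|\le15a\eta^{1-1/k}+b\sqrt{3\eta/2}\le17a\eta^{1-1/k}.$$
Since $\Delta'=(I-M^{-1}S)\Delta+M^{-1}(e_1+e_2)$, inequality (10) yields
$$\|\Delta'\|_M\le\big(0.9+68\sqrt\lambda\,\eta^{1/4}\big)\|\Delta\|_M+C\mathcal E.$$
The factor is at most $0.95$ when $c$ is small. ∎

*Proof of Theorem 5.1.* Initially $\|\Delta\|_M\le2^{O(B)}$, and $\mathcal E\ge2^{-B}/n$. By Lemma 5.4, after $C(B+\log n)$ rounds we have $\|\Delta\|_\Sigma\le\|\Delta\|_M\le C\mathcal E$. Throughout, $\|\Delta\|_M\le2^{O(B)}$, so by (10) each round tries $O(B+\log n)$ scales. Each trial is a semidefinite program of size $\mathrm{poly}(n,d^\ell)$. ∎

### 5.2 Arbitrary Noise

**Corollary 5.5 (Corollary 1.6 restated).** *Let $k\ge6$ and $j=2\lceil k/4\rceil$. Let $\Theta^*$ be the least-squares minimizer. Suppose $x$ is $(\sqrt\lambda,k)$-certifiable, $\mathbb E\xi^k\le\lambda^{k/2}\sigma^k$ and $\epsilon\le c/\lambda^2$. Given*
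$$n\ge N_j/\epsilon+C(d+\log(2/\delta))/\epsilon^{2-4/k}$$
*samples, Algorithm 5.2, run at order $j$ with $\eta=3\epsilon$, has error at most $C\lambda\sigma\epsilon^{1-2/k}$ with probability $1-\delta$.*

*Proof.* Put $\zeta=\xi/(\sqrt\lambda\sigma)$, $R=\epsilon^{-1/k}$ and $\xi'=\xi\mathbf 1_{|\zeta|\le R}$. Replacing $\xi$ by $\xi'$ changes at most $2\epsilon n$ clean labels, except with probability $e^{-\epsilon n/3}$. So the input is a $3\epsilon$-corrupted sample from the model with noise $\xi'$.

For this model, Hölder's inequality gives $\beta\le\lambda\sigma\epsilon^{1-2/k}$ and $\nu\le\lambda\sigma$. Since $k/2\le j<k$, for every real $t$,
$$t^j\zeta^j\mathbf 1_{|\zeta|\le R}\le R^{2j-k}\,t^j|\zeta|^{k-j}\le R^{2j-k}\Big(\tfrac jkt^k+(1-\tfrac jk)\zeta^k\Big).$$
This is a univariate inequality in $t$, so it has a sum-of-squares proof of degree $k\le2\ell$. Substitute $t=\langle v,x\rangle/\sqrt\lambda$ and take expectations. It follows that $x\xi'$ is $(\tau,j)$-certifiable with $\tau=\lambda\sigma R^{2-k/j}$. Finally, $\tau\epsilon^{1-1/j}=\lambda\sigma\epsilon^{1-2/k}$, and Theorem 5.1 applies. ∎

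## 6 Robust Regression with Independent Noise

In this section, constants may depend on $k$ and $\lambda$.

**Theorem 6.1 (Theorem 1.5 restated).** *Let $y=\langle\Theta^*,x\rangle+\xi$, where $x$ is centered and $(\sqrt\lambda,k)$-certifiable. Let $\xi$ be independent of $x$, and let $\sigma>0$ satisfy $\Pr[|\xi|\le\sigma]\ge1/2$. Suppose $\epsilon\le c$ and*
$$n\ge C\Big(N_k+\frac{\ell\log^2(2d)}\epsilon+\frac{d\log(1/\epsilon)+\log(2/\delta)}{\epsilon^{2-2/k}}\Big).$$
*Then an algorithm running in time $\mathrm{poly}(n,d^\ell,B)$ achieves $\|\hat\Theta-\Theta^*\|_\Sigma\le C\sigma\epsilon^{1-1/k}$ with probability $1-\delta$.*

*Proof.* **Symmetrization.** Replace consecutive pairs of samples by their differences. This halves $n$, doubles $\Sigma$, and at most doubles $\epsilon$ and $\lambda$. We keep the same names for these quantities.

The new noise is symmetric. Cover $[-\sigma,\sigma]$ by at most $2\sigma/t+1$ disjoint half-open intervals of length $t$. Cauchy–Schwarz bounds from below the chance that two original noise values fall in the same interval. So the new noise satisfies
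$$\Pr[|\xi|<t]\ge\tfrac1{12}\min(1,t/\sigma).\tag{11}$$

**The estimator.** Run Step 1 of Algorithm 5.2 with $\eta$ a small constant multiple of $\lambda^{-2}$. By Lemma 5.3, this gives $\Sigma\preceq M\preceq5\Sigma$. Put $R=2\lambda\sqrt d$ and
$$\omega(x)=\Pr_{g\sim N(0,M^{-1})}\big[|\langle g,x\rangle|\le R\big].$$
Then $\omega(x)\le\min(1,3R/\|x\|_{\Sigma^{-1}})$. Also, $\omega(x)\ge1/2$ whenever $\|x\|_{\Sigma^{-1}}\le R$.

Hence $\omega(x)x/\sqrt\lambda$ is a multiple, by a scalar in $[0,1]$, of
$$z=\min(1,3R/\|x\|_{\Sigma^{-1}})\,x/\sqrt\lambda.$$
The vector $z$ does not depend on $M$. It is $(1,k)$-certifiable and satisfies $\|z\|_{\Sigma^{-1}}\le3R$.

Apply Lemma 4.2 to $z$ with $\eta=\epsilon$ and $L=\max(3R,2\sqrt\ell\,\epsilon^{-1/k})$. Our bound on $n$ implies (4). We can therefore find $w$ with $|w|\ge(1-2\epsilon)n$ satisfying $\mathcal A_{k,L}((\omega(x_i)x_i/\sqrt\lambda);M)$. By linear programming, compute
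$$\hat\Theta\in\arg\min_\Theta\sum_iw_i\,\omega(x_i)\,|y_i-\langle\Theta,x_i\rangle|.$$

**Optimality on the sample.** Let $\rho=\|\Theta^*-\hat\Theta\|_\Sigma$, which we may assume is positive, and let $v=(\Theta^*-\hat\Theta)/\rho$. Set $\chi(x,y)=1$ if $\langle v,x\rangle(y-\langle\hat\Theta,x\rangle)>0$, and $\chi(x,y)=-1$ otherwise. The one-sided derivative of the objective in direction $v$ is nonnegative, so
$$\sum_iw_i\,\omega(x_i)\,|\langle v,x_i\rangle|\,\chi(x_i,y_i)\le0.\tag{12}$$
Put $T=\sqrt\lambda\,\epsilon^{-1/k}$ and $F(x,y)=\omega(x)\min(|\langle v,x\rangle|,T)\chi(x,y)$. Let $P_n$ be the clean empirical measure.

Apply Fact 3.4 to all Boolean combinations of eight halfspaces in $\mathbb R^{d+1}$. Our bound on $n$ gives $\kappa\le\epsilon^{2-2/k}\le\epsilon$. Since $\Pr[|\langle v,x\rangle|>T]\le\epsilon$, at most $C\epsilon n$ indices are corrupted or have $|\langle v,x_i^*\rangle|>T$. By (3), these indices contribute at most $C\epsilon^{1-1/k}n$ in absolute value to (12).

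On every other index, the summand of (12) equals $w_iF(x_i^*,y_i^*)$. Since $|F|\le T$, restoring the missing weight costs at most $C\epsilon nT$. Thus $P_nF\le C\epsilon^{1-1/k}$.

**Passing to the population.** We have
$$F=\mathbb E_g\int_0^T\chi\cdot\mathbf 1\big[|\langle g,x\rangle|\le R,\ |\langle v,x\rangle|>t\big]\,dt.$$
For every $g$ and $t$, the integrand is a difference of the indicators of two sets in our class. Each set has probability at most $\min(1,\lambda^2t^{-4})$. Fact 3.4 is uniform over the class, so it applies even though $M$, $v$ and $\hat\Theta$ depend on the data. It gives
$$|P_nF-\mathbb EF|\le C(\sqrt\kappa+T\kappa)\le C\epsilon^{1-1/k}.$$

For a fresh sample, $y-\langle\hat\Theta,x\rangle=\xi+\rho\langle v,x\rangle$. By symmetry and independence,
$$\mathbb EF=\mathbb E\Big[\omega(x)\min(|\langle v,x\rangle|,T)\,\Pr\big[|\xi|<\rho|\langle v,x\rangle|\ \big|\ x\big]\Big].$$
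Paley–Zygmund gives $\Pr[|\langle v,x\rangle|\ge\frac12]\ge\frac9{16\lambda^2}$, and Markov gives $\Pr[\|x\|_{\Sigma^{-1}}>R]\le\frac1{4\lambda^2}$. Together with (11), these imply $\mathbb EF\ge c\min(1,\rho/\sigma)$. Hence $\min(1,\rho/\sigma)\le C\epsilon^{1-1/k}$. For small $\epsilon$ the right side is below $1$, and the theorem follows. ∎

## 7 Lower Bounds

A *degree-$D$ test* is a square-integrable function of the $n$ samples that is a polynomial of degree at most $D$ in the covariates. It may depend arbitrarily on the labels. Such tests are the usual proxy for algorithms running in time $\exp(\tilde O(D))$ [KWB19].

We consider three cases.

| Case | Noise | Rate $\varrho$ | Threshold $n_0$ | Range of $D$ |
|---|---|---|---|---|
| (a) | independent | $\epsilon^{1-1/k}$ | $d(d/D)^{k/2-1}$ | $D\le cd\,\epsilon^{4/k}$ |
| (b) | negatively correlated | $\epsilon^{1-1/k}$ | $d(d/D)^{k/2-1}/\epsilon$ | $D\le cd$ |
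| (c) | arbitrary, $k\ge6$ | $\epsilon^{1-2/k}$ | $d(d/D)^{\lceil k/4\rceil-1}/\epsilon$ | $D\le cd$ |

Outside these ranges of $D$ we have $n_0=O(d/\varrho^2)$, so the classical statistical lower bound takes over.

**Theorem 7.1 (Theorem 1.7 restated).** *Fix $k$ and $K\ge1$. There is $c=c(k,K)>0$ such that, in each case and for $\epsilon\le c$, there are distributions $\mathcal D_0$ and $\mathcal D_u,\mathcal D_u'$, indexed by $u\in\{\pm d^{-1/2}\}^d$, with the following properties.*

1. *$\mathcal D_0$ and $\mathcal D_u$ satisfy the distributional assumptions of the corresponding upper bound. The parameters $\lambda,\tau,\sigma$ and the eigenvalues of $\Sigma$ lie between positive constants depending only on $k$.*
2. *$\Theta^*(\mathcal D_0)=0$, $\|\Theta^*(\mathcal D_u)\|\ge K\varrho$, and $d_{\rm TV}(\mathcal D_u,\mathcal D_u')\le\epsilon/2$.*
3. *Let $\mathbb P_0=\mathcal D_0^{\otimes n}$ and $\mathbb P_1=\mathbb E_u(\mathcal D'_u)^{\otimes n}$, with $u$ uniform. If $n\le cn_0$, every degree-$D$ test $f$ satisfies*
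$$|\mathbb E_1f-\mathbb E_0f|\le0.1\sqrt{\mathrm{Var}_0f}.$$

By coupling, a sample from $\mathcal D_u'$ is an $\epsilon$-corrupted sample from $\mathcal D_u$, except with probability $e^{-\epsilon n/6}$. So an estimator with Euclidean error below $K\varrho/2$ distinguishes $\mathbb P_0$ from $\mathbb P_1$.

### 7.1 Moment Matching

Let $\phi$ be the standard Gaussian density.

**Lemma 7.2.** *For even $j\ge4$, there is $c_j>0$ such that the following holds. Let $r\ge1$ and $0<\alpha\le c_jr^{2-j}$. Put $\mu=c_j\alpha r$ and $\psi(t)=t\mathbf 1_{|t|\le1/(2\mu)}$. There are an even probability density $F_0$ with $\phi/2\le F_0\le2\phi$, and a probability measure $H$ on $[-r,r]$, such that:*

- *the density $F_1=(1+\mu\psi)F_0$ has mean at least $\mu/4$;*
- *the mixture $F=(1-\alpha)F_1+\alpha H$ has the same first $j-1$ moments as $\phi$.*

*Proof.* Let $t_i=2ir/j$ for $1\le i\le j/2$. Let $H$ give mass $(1\pm\gamma_i)/j$ to $\pm t_i$, with the $\gamma_i$ chosen below. The even moments of $H$ do not depend on the $\gamma_i$.

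Let $g$ be an even polynomial of degree at most $j-2$ on $[-1,1]$, extended by zero, such that
$$\int t^mg\phi=\alpha\int t^m\,dH\qquad(m=0,2,\dots,j-2).$$
The Gram matrix of this linear system is invertible and depends only on $j$. Hence $\|g\|_\infty\le C_j\alpha r^{j-2}\le1/4$. Set $F_0=(1-g)\phi/(1-\alpha)$. This matches the even moments of $F$.

For odd $m<j$, we need
$$\frac2j\sum_i\gamma_i(2i/j)^m=-\frac{(1-\alpha)\mu}{\alpha r^m}\int t^m\psi F_0.$$
This is an invertible Vandermonde system whose matrix depends only on $j$. The right side is $O_j(c_j)$, so $|\gamma_i|\le1$ when $c_j$ is small.

Finally, $\mu\le c_j^2$ is small, so the mean $\mu\int t\psi F_0$ of $F_1$ is at least $\mu/4$. ∎

### 7.2 Proof of Theorem 7.1

**The construction.** Draw $y$ from a symmetric law. Declare a symmetric set of labels, of probability $p$, to be *active*. Put $x=\theta(y)\,\mathrm{sign}(y)\,g$, where $\theta$ is a positive even function.

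Under $\mathcal D_0$, the vector $g$ is standard Gaussian and independent of $y$. For a law $A$ on $\mathbb R$, define $\mathcal D_u[A]$ in the same way, with one change. For active $y$, the component $\langle u,g\rangle$ has law $A$, while the orthogonal component remains independent and Gaussian. We take $\mathcal D_u'=\mathcal D_u[F]$, which is within total variation distance $p\alpha$ of $\mathcal D_u[F_1]$.

*Cases (b) and (c).* Let $|y|=p^{-1/k}$ on active labels and $|y|=1$ otherwise. In (b), take $\theta=1$ and $j=k$. In (c), take $\theta(y)=|y|$ and $j=2\lceil k/4\rceil$. For a small constant $\alpha=\alpha(k,K)$, set
$$r=(c_j/\alpha)^{1/(j-2)},\qquad p=\epsilon/(2\alpha),\qquad\mathcal D_u=\mathcal D_u[F_1].$$

The density of $\mathcal D_u$ relative to $\mathcal D_0$ lies in $[1/4,3]$. So the second-moment matrix of $(x,y)$ is bounded above and below by constants. Moreover, for any family of polynomials $q(v)$ indexed by the sample point, $3\mathbb E_{\mathcal D_0}q^2-\mathbb E_{\mathcal D_u}q^2$ is a sum of squares. It therefore suffices to check certificates under $\mathcal D_0$.

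Under $\mathcal D_0$, we have $\mathbb Ey^k\le2$, and $\mathbb E\langle v,x\rangle^k$ is a bounded multiple of $\|v\|^k$. In (b), $\Theta^*(\mathcal D_u)$ is a bounded multiple of $u$, so $\xi^k\le C_k(y^k+\langle u,x\rangle^k)$. Write $x=\langle u,x\rangle u+x_\perp$. The certificate for $x\xi$ follows by multiplying this bound with the sum-of-squares inequality
$$\langle v,x\rangle^k\le2^k\big(\langle v,u\rangle^k\langle u,x\rangle^k+\langle v,x_\perp\rangle^k\big)$$
and integrating over the independent variables $y$, $\langle u,x\rangle$ and $x_\perp$.

Let $\iota=1/k$ in (b) and $\iota=2/k$ in (c). Under $\mathcal D_u$, the vector $\mathbb Exy$ equals $p^{1-\iota}u$ times the mean of $F_1$. Hence
$$\|\Theta^*(\mathcal D_u)\|\ge c_k'\,\epsilon^{1-\iota}\,\alpha^{\iota-1/(j-2)}.$$
In both cases $\iota<1/(j-2)$, so this exceeds $K\varrho$ when $\alpha$ is small enough.

*Case (a).* Take $p=\theta=1$ and $j=k$. Set $\alpha=\epsilon/4$ and $r=(4K/c_k)\epsilon^{-1/k}$, so that $\mu=K\varrho$. Lemma 7.2 applies for small $\epsilon$, because $\alpha r^{k-2}=O_{k,K}(\epsilon^{2/k})$. Let $y$ have the Laplace density $h(y)=e^{-|y|}/2$.

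Define $\mathcal D_u$ as follows. The covariate has law $F_0$ along $u$ and is Gaussian in the orthogonal directions. The label is $y=\mu\langle u,x\rangle+\xi$, with independent Laplace noise. Property 1 holds because $F_0$ is even and $\phi/2\le F_0\le2\phi$.

In the coordinates $t=\langle u,x\rangle$ and $y$, the densities of $\mathcal D_u$ and $\mathcal D_u[F_1]$ are
$$F_0(t)\,h(y-\mu t)\qquad\text{and}\qquad F_0(t)\big(h(y)-\mu\psi(t)h'(y)\big).$$
The derivative $h'$ has total variation $2$, so $\|h(\cdot-a)-h+ah'\|_1\le a^2$. Also $|t-\psi(t)|\le2\mu t^2$. The two laws are therefore within total variation distance $3\mu^2$, which is at most $\epsilon/4$ for small $\epsilon$. This proves Property 2.

**The low-degree bound.** Let $h_m$ be the orthonormal Hermite polynomials, and put $a_m=\mathbb E_Fh_m$. Then $a_m=0$ for $1\le m<j$. The three-term recurrence gives $|h_m(t)|\le(1+|t|)^m$, so $|a_m|\le3+\alpha(2r)^m$. Thus, for $m\ge j$,
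$$a_m^2\le\Lambda(4r^2)^{m-j},\qquad\Lambda:=(3+\alpha(2r)^j)^2.$$
In all three cases $\Lambda=O_{k,K}(1)$.

The labels have the same law under $\mathbb P_0$ and $\mathbb P_1$. Condition on them, and expand in the Hermite basis of the vectors $g_i$. For an active sample, the degree-$m$ coefficient vectors for directions $u$ and $u'$ have inner product $a_m^2\langle u,u'\rangle^m$. Applying Parseval's identity and averaging over the labels gives
$$\sup_f\frac{(\mathbb E_1f-\mathbb E_0f)^2}{\mathrm{Var}_0f}=\sum_{q\ge1}\binom nqp^q\sum_{\substack{m_1,\dots,m_q\ge j\\ t=\sum_i m_i\le D}}\ \prod_{i=1}^qa_{m_i}^2\cdot\mathbb E_{u,u'}\langle u,u'\rangle^t.$$

For fixed $q$ and $t$, there are at most $2^t$ tuples $(m_i)$. Also,
$$\mathbb E\langle u,u'\rangle^t\le(t/d)^{t/2}\le t^q\big(D^{j/2-1}d^{-j/2}\big)^q(D/d)^{(t-jq)/2}.$$
Use $\binom nq\le(en/q)^q$ and $(t/q)^q\le e^t$. The terms with a given pair $(q,t)$ then sum to at most
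$$\gamma^q\big(8er^2\sqrt{D/d}\big)^{t-jq},\qquad\gamma:=e(2e)^j\Lambda\,np\,D^{j/2-1}d^{-j/2}.$$
For small $c$, the range of $D$ makes the bracket at most $1/2$, and $n\le cn_0$ gives $\gamma\le1/300$. The whole sum is at most $2\gamma/(1-\gamma)<0.01$. This proves Property 3. ∎

**Remark 7.3.** The rates in (b) and (c) cannot be improved with any number of samples. To see this, take $p=\epsilon/2$ and compare $\mathcal D_0$ with $\mathcal D_u[(1+\frac12\mathrm{sign})\phi]$. For independent noise, we take $\epsilon^{1-1/k}$ as the target set by [BP21] and make no claim that this rate is statistically optimal.
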